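\documentclass[reqno,a4paper,12pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[authoryear,round]{natbib}
\usepackage[margin=2.7cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbf{E}}
\newcommand{\oP}{o_{\mathbf{P}}}
\newcommand{\OP}{O_{\mathbf{P}}}
\newcommand{\toP}{\overset{\mathbf{P}}{\rightarrow}}
\newcommand{\toD}{\overset{\mathcal{D}}{\rightarrow}}
\newcommand{\Fb}{\overline{F}}
\newcommand{\Gb}{\overline{G}}
\newcommand{\Hb}{\overline{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\est}{\widehat{\gamma}_{1,K}}

\begin{document}

\begin{center}
{\Large\textbf{An elementary proof of the limit theorem for the\\[3pt]
Nelson-Aalen kernel estimator of the tail index}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
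\end{center}
\bigskip

\noindent We give a short proof of the consistency and asymptotic normality of
the kernel tail index estimator proposed by Guesmia, Necir and Meraghni for
right censored Pareto-type data. On the cumulative hazard scale, a normalized
spacing minus its censoring indicator is exactly a martingale difference, and
one summation by parts reduces the estimator to a weighted sum of these
differences. No empirical process, Gaussian approximation or stochastic integral
is needed. The argument also yields consistency under any intensity of
censoring.\medskip

\noindent\textbf{Keywords and phrases:} Extreme value index; Kernel estimator;
Martingale differences; Random censoring; Spacings.\smallskip

\noindent\textbf{MSC 2020 Subject Classification:} 62G32; 62G20; 62N02.

\section{\textbf{Introduction}}

\noindent Large insurance losses and long lifetimes are often recorded only up
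to a random limit, so that their tail has to be estimated from censored
observations. Let $X_1,\dots,X_n$ and $C_1,\dots,C_n$ be two independent samples
with continuous cumulative distribution functions (cdf's) $F$ and $G$. The data
are $Z_j:=\min(X_j,C_j)$ and $\delta_j:=\mathbb{I}_{\{X_j\le C_j\}}$. The tails
$\Fb:=1-F$ and $\Gb:=1-G$ are of Pareto type: for some $\gamma_1,\gamma_2>0$ and
all $x>0$,
\begin{equation}\label{RV}
\lim_{z\to\infty}\frac{\Fb(zx)}{\Fb(z)}=x^{-1/\gamma_1}
\quad\text{and}\quad
\lim_{z\to\infty}\frac{\Gb(zx)}{\Gb(z)}=x^{-1/\gamma_2}.
\end{equation}
The cdf $H$ of the $Z_j$ is continuous, and $\Hb=\Fb\,\Gb$ is regularly varying
with index $-1/(p\gamma_1)$, where $p:=\gamma_2/(\gamma_1+\gamma_2)$. We write
$Z_{1:n}<\dots<Z_{n:n}$ for the order statistics and $\delta_{[j:n]}$ for the
indicator attached to $Z_{j:n}$. Throughout, $k=k_n$ is an integer sequence with
\begin{equation}\label{k}
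k\to\infty\quad\text{and}\quad k/n\to0.
\end{equation}

To estimate $\gamma_1$, \citet{EFG} divided the estimator of \citet{Hill} by the
proportion of uncensored extremes. \citet{WW} used a Kaplan-Meier integral
instead, and \citet{MNS} an integral with respect to the Nelson-Aalen estimator
\[
\Fb_n^{(NA)}(z):=\exp\Big\{-\sum_{Z_{j:n}\le z}\frac{\delta_{[j:n]}}{n-j+1}\Big\}.
\]
Censored versions of the kernel estimators of \citet{CDM} were studied by
\citet{BAB}, \citet{NS} and \citet{GNM}. The last of these papers is our subject.
Its kernels $K$ satisfy the following conditions:
\begin{itemize}
\item $[A1]$ $K$ is non-increasing and right-continuous on $[0,\infty)$.
\item $[A2]$ $K$ is non-negative and vanishes outside $[0,1)$.
\item $[A3]$ $\int_0^1K(s)\,ds=1$.
\item $[A4]$ $K$ and its Lebesgue derivatives $K'$ and $K''$ are bounded.
\end{itemize}
As in the second-order Taylor expansions of that paper, $[A4]$ is understood to
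mean that $K$ and $K'$ are absolutely continuous on $(0,1)$ with bounded
derivatives. Thus $w_K(s):=(sK(s))'$ is Lipschitz on $(0,1)$. A jump of $K$ at
$1$ is allowed. The estimator is
\begin{equation}\label{est}
\est:=\sum_{i=1}^k\frac{\delta_{[n-i+1:n]}}{i}\,S_i\,w_K(S_i)
\log\frac{Z_{n-i+1:n}}{Z_{n-k:n}},
\qquad
S_i:=\frac{\Fb_n^{(NA)}(Z_{n-i+1:n})}{\Fb_n^{(NA)}(Z_{n-k:n})}.
\end{equation}

\citet{GNM} deduce the asymptotics of $\est$ from the weighted Gaussian
approximation of the Nelson-Aalen tail process in \citet{MNS}, and then compute
the variance of a functional of two Wiener processes. Related results rest on
comparable tools. \citet{BR} use $U$-statistics and \citet{BO} use functional
limit theorems. \citet{NGM} treat a powered and truncated estimator by an
empirical coupling, with martingale bounds for the remainders. \citet{Necir},
building on \citet{Bladt}, proves weighted weak convergence of tail product-limit
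processes by empirical process methods. Closest to our approach is \citet{BWW},
who analyze the estimator of \citet{WW} through its log-spacings, with both $F$
and $G$ in a Hall-type model.

We use the spacings of $-\log\Fb(Z_j)$ rather than those of $\log Z_j$. They are
tied to the censoring indicators by an exact relation, valid for every $G$
(Lemma \ref{L1}), so the law of the indicators never has to be approximated. The
idea behind this relation is classical. Without censoring it is the
representation of \citet{Renyi}, on which the textbook treatment of Hill's
estimator is based. With censoring it is the total time on test principle
\citep[see][]{BP}, and the resulting martingale is that of \citet{Aalen}, read at
the order statistics. Its continuous-time form was applied to product-limit
functionals by \citet{Gill}. Our point is that the discrete form and a summation
by parts are enough for the whole theorem.

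Section \ref{sec2} states the theorem. Section \ref{sec3} proves it, using only
textbook facts on regular variation, order statistics and martingales.

\section{\textbf{Main results}}\label{sec2}

\noindent For a cdf $L$, put $U_L(t):=\inf\{x:L(x)\ge1-1/t\}$. Asymptotic
normality is obtained under the usual second-order condition on $F$: for all
$x>0$,
\begin{equation}\label{SOU}
\lim_{t\to\infty}\frac{U_F(tx)/U_F(t)-x^{\gamma_1}}{A_1^*(t)}
=x^{\gamma_1}\frac{x^{\tau_1}-1}{\tau_1}.
\end{equation}
Here $\tau_1\le0$, the function $A_1^*$ tends to zero and is eventually of
constant sign, and $|A_1^*|$ is regularly varying with index $\tau_1$. With
$A_1(z):=A_1^*(1/\Fb(z))$, an equivalent form \citep[Theorem 2.3.9]{dHF} is
\begin{equation}\label{SOF}
\lim_{z\to\infty}\frac{\Fb(zx)/\Fb(z)-x^{-1/\gamma_1}}{A_1(z)}
=x^{-1/\gamma_1}\frac{x^{\tau_1/\gamma_1}-1}{\tau_1\gamma_1}.
\end{equation}
For $\tau_1=0$ the right-hand sides are defined by continuity. Set
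\[
h:=U_H(n/k),\qquad
\mu_K:=\int_0^1s^{-\tau_1}K(s)\,ds,\qquad
\sigma_K^2:=\gamma_1^2\int_0^1s^{1-1/p}K^2(s)\,ds.
\]

\begin{theorem}\label{thm}
Under \eqref{RV}, \eqref{k} and $[A1]$--$[A4]$, we have $\est\toP\gamma_1$. If
moreover $\gamma_1<\gamma_2$ and \eqref{SOU} holds, then
\begin{equation}\label{main}
\sqrt k\,(\est-\gamma_1)=N_n+\sqrt k\,A_1(h)\{\mu_K+\oP(1)\},
\quad\text{where }N_n\toD\mathcal N(0,\sigma_K^2).
\end{equation}
In particular, if $\sqrt kA_1(h)=O(1)$, then
\begin{equation}\label{approx}
\sqrt k\,(\est-\gamma_1)\overset{\mathcal D}{=}
\mathcal N(0,\sigma_K^2)+\sqrt k\,A_1(h)\mu_K+\oP(1),
\end{equation}
and if $\sqrt kA_1(h)\to\lambda\in\mathbb R$, then
$\sqrt k\,(\est-\gamma_1)\toD\mathcal N(\lambda\mu_K,\sigma_K^2)$.
\end{theorem}

\begin{remark}
This contains Theorem 2.1 of \citet{GNM} and is slightly stronger. Consistency
does not require $\gamma_1<\gamma_2$, and \eqref{main} does not require
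$\sqrt kA_1(h)$ to be bounded. The proof uses neither the monotonicity nor the
sign of $K$.
\end{remark}

\begin{remark}\label{stieltjes}
\citet{GNM} also write $\est$ as a Stieltjes integral. Evaluated exactly, that
integral is the sum \eqref{est} with $\delta_{[n-i+1:n]}/i$ replaced by
$\exp(\delta_{[n-i+1:n]}/i)-1$. We prove the theorem for this version too.
\end{remark}

\section{\textbf{Proof}}\label{sec3}

\noindent We use the following three standard results.
\begin{itemize}
\item \emph{Potter's bounds} \citep[Proposition B.1.9]{dHF}. If $V$ is regularly
varying with index $-\alpha$, then, as $z\to\infty$ and uniformly in $x\ge1$,
\[
\log\{V(z)/V(zx)\}=\alpha\log x+o(1)(1+\log x).
\]
\item \emph{Drees' inequality} \citep[Theorem B.2.18]{dHF}. Let $\Pi$ be
measurable, $B$ eventually of constant sign and $\rho\le0$. If
$\{\Pi(zx)-\Pi(z)\}/B(z)\to\int_1^xs^{\rho-1}ds$ as $z\to\infty$ for all $x>0$,
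then for each $\eta>0$ the error in this convergence is $o(1)x^{\eta}$, uniformly
in $x\ge1$.
\item \emph{The martingale central limit theorem}
\citep[Theorem VIII.1]{Pollard}, in Lyapunov's form. Suppose that, in an array of
martingale differences, the row sums of the conditional variances tend in
probability to a constant $\sigma^2>0$ and those of the conditional fourth
moments tend in probability to $0$. Then the row sums of the array converge in
law to $\mathcal N(0,\sigma^2)$.
\end{itemize}

\subsection{Three lemmas}

For $1\le i\le k$, define
\[
d_i:=\delta_{[n-i+1:n]}\quad\text{and}\quad
D_i:=i\log\frac{\Fb(Z_{n-i:n})}{\Fb(Z_{n-i+1:n})}.
\]
We reveal the observations in increasing order. For $0\le i\le k$, let $J_i$ be
the set of indices of the $i$ largest $Z_j$, and let $\cF_i$ be the
$\sigma$-field generated by $C_1,\dots,C_n$, $J_i$ and $(X_j)_{j\notin J_i}$.
Then $\cF_k\subset\dots\subset\cF_0$, and $(d_j,D_j)$ is $\cF_i$-measurable for
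$j>i$. Accordingly, our martingales run from $i=k$ down to $i=1$. Put
$\pi_i:=\E[d_i\mid\cF_i]\in[0,1]$.

\begin{lemma}\label{L1}
The variables $\xi_i:=D_i-d_i$ satisfy
\[
\E[\xi_i\mid\cF_i]=0,\qquad
\E[\xi_i^2\mid\cF_i]=\pi_i,\qquad
\E[\xi_i^4\mid\cF_i]\le25.
\]
\end{lemma}

\begin{proof}
Fix a set $J$ of $i$ indices, and put $z:=\max_{j\notin J}Z_j$,
$X^*:=\min_{j\in J}X_j$ and $C^*:=\min_{j\in J}C_j$. Up to a null set,
$\{J_i=J\}=\{C^*>z,\ X^*>z\}$. The variable $X^*$ is independent of
$C_1,\dots,C_n$ and $(X_j)_{j\notin J}$, which determine $z$ and $C^*$. Hence, on
$\{J_i=J\}$ and given $\cF_i$, it has the continuous tail $(\Fb(x)/\Fb(z))^i$,
$x\ge z$. Conditionally, therefore,
\[
Y:=i\log\frac{\Fb(z)}{\Fb(X^*)}\ \text{ is standard exponential and }\
c:=i\log\frac{\Fb(z)}{\Fb(C^*)}\ \text{ is a constant.}
\]
On this event $Z_{n-i:n}=z$ and $Z_{n-i+1:n}=\min(X^*,C^*)$, so that
$D_i=\min(Y,c)$ and, almost surely, $d_i=\mathbb I_{\{Y\le c\}}$. It follows that
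\[
\E[D_i\mid\cF_i]=1-e^{-c}=\pi_i,\qquad
\E[D_i^2\mid\cF_i]=\int_0^c2xe^{-x}dx=2\,\E[D_id_i\mid\cF_i].
\]
This gives the first two claims. The third follows from $\xi_i^4\le Y^4+1$.
\end{proof}

Write $u:=Z_{n-k:n}$ and introduce the sums
\[
t_i:=\sum_{j=i}^k\frac{D_j}{j}=\log\frac{\Fb(u)}{\Fb(Z_{n-i+1:n})},\qquad
a_i:=\sum_{j=i}^k\frac{d_j}{j}=-\log S_i,\qquad
b_i:=\sum_{j=i}^k\frac{\pi_j}{j},
\]
which vanish for $i=k+1$. Thus $t_i$ is the hazard accumulated between $u$ and
$Z_{n-i+1:n}$, and $a_i$ is its Nelson-Aalen estimate. Put also
\[
y_i:=\frac1{\gamma_1}\log\frac{Z_{n-i+1:n}}{u}\quad\text{and}\quad
\ell_i:=p\log\frac ki .
\]
\emph{From now on, the symbols $\oP(1)$ and $\OP(1)$ are uniform in $i$, over
$1\le i\le k$ unless another range is indicated.}

\begin{lemma}\label{L2}
We have $u/h\toP1$, and each of $t_i,a_i,b_i,y_i$ equals
$\ell_i+\oP(1)(1+\ell_i)$.
\end{lemma}

\begin{proof}
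Call an array \emph{negligible} if it is $\oP(1)(1+\ell_i)$. Since
$\ell_i\ge(p/2)\log k$ for $i\le\sqrt k$, an array is negligible as soon as it is
$\OP(1)$ over all $i$ and $\oP(1)$ over $i\ge\sqrt k$.

By Lemma \ref{L1} and Doob's inequality,
\[
\E\max_{m\le i\le k}(t_i-a_i)^2\le4\sum_{j\ge m}j^{-2}\le8/m.
\]
The same bound holds for $a_i-b_i$, because the $d_j-\pi_j$ are martingale
differences bounded by $1$. Taking $m=1$ and $m=\lceil\sqrt k\rceil$ shows that
$t_i-a_i$ and $a_i-b_i$ are negligible.

The uniform order statistics $\Hb(Z_{n-i+1:n})$ are jointly distributed as
$\Gamma_i/\Gamma_{n+1}$, where the $\Gamma_i$ are partial sums of independent
standard exponential variables, and $\Gamma_i/i\to1$ almost surely. This has two
consequences. First, $\Hb(u)/\Hb(h)=(n/k)\Hb(u)\toP1$. As $\Hb$ is monotone and
regularly varying with negative index, $u/h\toP1$, and so $u\toP\infty$. Second,
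$v_i:=p\log\{\Hb(u)/\Hb(Z_{n-i+1:n})\}$ satisfies, jointly in $i$,
\[
v_i-\ell_i\overset{\mathcal D}{=}p\log(\Gamma_{k+1}/k)-p\log(\Gamma_i/i),
\]
so that $v_i-\ell_i$ is negligible.

Finally, Potter's bounds for $\Hb$ and $\Fb$ at $z=u$ give
\[
v_i=y_i+\oP(1)(1+y_i)\quad\text{and}\quad t_i=y_i+\oP(1)(1+y_i).
\]
The first relation implies $1+y_i=\OP(1)(1+v_i)=\OP(1)(1+\ell_i)$. Hence
$v_i-y_i$ and $t_i-y_i$ are negligible as well.
\end{proof}

We record two consequences. For each $\varepsilon\in(0,1)$, the $\ell_i$ with
$i\ge\varepsilon k$ lie in the compact interval $[0,p\log(1/\varepsilon)]$. Since
also $0\le a_i-a_{i+1}\le1/i$,
\begin{equation}\label{bulk}
a_i,\ a_{i+1},\ b_i,\ y_i\ =\ \ell_i+\oP(1)
\quad\text{over }\varepsilon k\le i\le k.
\end{equation}
Moreover $e^{-\ell_i}=(i/k)^p$, so that for each $\theta\in(0,p)$,
\begin{equation}\label{dom}
(1+t_i+y_i)e^{-a_i}=\OP(1)(i/k)^{\theta}\quad\text{and}\quad
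e^{y_i/2-a_i}=\OP(1)(i/k)^{\theta/2}.
\end{equation}
The next lemma will supply the limit, the bias and the variance.

\begin{lemma}\label{L3}
Let $f$ be continuous and integrable on $[0,\infty)$. Let $x_1,\dots,x_k$ be
random variables such that $x_i=f(\ell_i)+\oP(1)$ over $\varepsilon k\le i\le k$
for each $\varepsilon\in(0,1)$, and $x_i=\OP(1)(i/k)^\alpha$ for some
$\alpha\in(0,1]$. Then
\[
\sum_{i=1}^k\frac{d_i}{i}x_i\toP\int_0^\infty f(x)\,dx
\quad\text{and}\quad
\sum_{i=1}^k\frac{\pi_i}{i}x_i\toP\int_0^\infty f(x)\,dx.
\]
\end{lemma}

\begin{proof}
Let $m:=\lceil\varepsilon k\rceil$. By \eqref{bulk}, $x_i=f(a_i)+\oP(1)$ over
$i\ge m$, and the corresponding weights $d_i/i=a_i-a_{i+1}$ add up to at most
$1/\varepsilon$. Therefore
\[
\sum_{i=m}^k\frac{d_i}{i}x_i=\sum_{i=m}^k(a_i-a_{i+1})f(a_i)+\oP(1)
\toP\int_0^{p\log(1/\varepsilon)}f(x)\,dx,
\]
because the middle sum is a Riemann sum over $[0,a_m]$ with mesh at most $1/m$,
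and $a_m\toP p\log(1/\varepsilon)$. The other terms contribute at most
$\OP(1)k^{-\alpha}\sum_{i<m}i^{\alpha-1}\le\OP(1)\varepsilon^\alpha/\alpha$ in
absolute value, where the factor $\OP(1)$ does not depend on $\varepsilon$.
Letting $\varepsilon\downarrow0$ proves the first claim. For the second, replace
$(d_i,a_i)$ by $(\pi_i,b_i)$.
\end{proof}

\subsection{Proof of the theorem}

For $x>0$, put
\[
\varphi(x):=e^{-x}K(e^{-x})\quad\text{and}\quad
\psi(x):=-\varphi'(x)=e^{-x}w_K(e^{-x}),
\]
and extend both functions to $x=0$ by continuity. By $[A3]$ and $[A4]$, there is
a constant $\kappa$ such that
\begin{equation}\label{ker}
\int_0^\infty\varphi(x)\,dx=1\quad\text{and}\quad
|\varphi(x)|,\ |\psi(x)|,\ |\psi'(x)|\le\kappa e^{-x},
\end{equation}
where $\psi$ is Lipschitz and the last bound holds almost everywhere. Terms with
$a_i=0$ have $d_i=0$, so the value at $0$ plays no role, and \eqref{est} reads
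\[
\est=\gamma_1\sum_{i=1}^k\frac{d_i}{i}\,\psi(a_i)\,y_i .
\]

\noindent\textbf{Consistency.} By \eqref{bulk}, \eqref{dom} and \eqref{ker},
Lemma \ref{L3} applies to $x_i=\psi(a_i)y_i$, with $f(x)=x\psi(x)$ and
$\alpha=\theta$. Hence
\[
\est\toP\gamma_1\int_0^\infty x\psi(x)\,dx
=\gamma_1\int_0^\infty\varphi(x)\,dx=\gamma_1 .
\]

\noindent\textbf{Asymptotic normality.} Now assume \eqref{SOU} and
$\gamma_1<\gamma_2$, that is, $p>1/2$. Fix $\theta$ with
$1/2<\theta<\min(p,3/4)$, and write $\est=\gamma_1T_n+A_1(h)B_n$, where
\[
T_n:=\sum_{i=1}^k\frac{d_i}{i}\psi(a_i)\,t_i,\qquad
B_n:=\sum_{i=1}^k\frac{d_i}{i}\psi(a_i)\,r_i,\qquad
r_i:=\frac{\gamma_1(y_i-t_i)}{A_1(h)}.
\]
To obtain \eqref{main}, we show that $B_n\toP\mu_K$ and that
$N_n:=\gamma_1\sqrt k\,(T_n-1)\toD\mathcal N(0,\sigma_K^2)$.\medskip

\noindent\textbf{Computation of $\mu_K$.} With
$\Pi(z):=\log z+\gamma_1\log\Fb(z)$, we have
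$\gamma_1(y_i-t_i)=\Pi(ue^{\gamma_1y_i})-\Pi(u)$. Taking logarithms in
\eqref{SOF} shows that $\Pi$ satisfies the hypothesis of Drees' inequality, with
$B=A_1/\gamma_1$ and $\rho=\tau_1/\gamma_1$. Also $A_1(u)/A_1(h)\toP1$, because
$|A_1|$ is regularly varying and $u/h\toP1$. The choice $\eta=1/(2\gamma_1)$
therefore gives
\[
r_i=Q(y_i)+\oP(1)e^{y_i/2},\quad\text{where}\quad
0\le Q(x):=\int_0^xe^{\tau_1s}ds\le e^{x/2}.
\]
By \eqref{bulk}, \eqref{dom} and \eqref{ker}, Lemma \ref{L3} applies to
$x_i=\psi(a_i)r_i$, with $f=\psi Q$ and $\alpha=\theta/2$. Hence
\[
B_n\toP\int_0^\infty\psi(x)Q(x)\,dx
=\int_0^\infty\varphi(x)e^{\tau_1x}dx=\mu_K .
\]

\noindent\textbf{Reduction of $T_n$ to a martingale.} As in \citet{NGM}, the
discretization errors are controlled by a sum that is quadratic in the step
sizes. By \eqref{dom},
\begin{equation}\label{R}
R_n:=\sum_{i=1}^k\frac{(1+t_i+y_i)e^{-a_i}}{i^2}
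=\OP(1)\,k^{-\theta}\sum_{i\ge1}i^{\theta-2}=\OP(k^{-\theta}).
\end{equation}
The interval $[a_{i+1},a_i]$ has length $d_i/i\le1$, so \eqref{ker} gives
\begin{align*}
\frac{d_i}{i}\psi(a_i)&=\varphi(a_{i+1})-\varphi(a_i)+O(e^{-a_i}/i^2),\\
\int_{a_{i+1}}^{a_i}\varphi(x)\,dx
&=\frac{d_i}{i}\varphi(a_{i+1})+O(e^{-a_i}/i^2),
\end{align*}
with constants depending only on $\kappa$. Multiply the first line by $t_i$ and
sum by parts, using $t_i-t_{i+1}=D_i/i$ and $t_{k+1}=0$. Sum the second line as
it stands, using $\int_0^\infty\varphi=1$. The results are
\begin{align*}
T_n&=\sum_{i=1}^k\varphi(a_{i+1})\frac{D_i}{i}-t_1\varphi(a_1)+O(R_n),\\
1&=\sum_{i=1}^k\varphi(a_{i+1})\frac{d_i}{i}
+\int_{a_1}^\infty\varphi(x)\,dx+O(R_n).
\end{align*}
In absolute value, the two boundary terms add up to at most
$\kappa(1+t_1)e^{-a_1}\le\kappa R_n$. Subtracting, and using \eqref{R} with
$\theta>1/2$, we obtain
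\begin{equation}\label{mart}
\sqrt k\,(T_n-1)=\sum_{i=1}^kW_i\,\xi_i+\oP(1),
\quad\text{where}\quad W_i:=\frac{\sqrt k}{i}\,\varphi(a_{i+1}).
\end{equation}
Each $W_i$ is bounded and $\cF_i$-measurable. By Lemma \ref{L1}, the $W_i\xi_i$
are thus martingale differences.\medskip

\noindent\textbf{Computation of $\sigma_K^2$.} By \eqref{dom} and \eqref{ker},
$\varphi(a_{i+1})=\OP(1)(i/k)^\theta$. Together with \eqref{bulk} and
$k/i=e^{\ell_i/p}$, this shows that Lemma \ref{L3} applies to
$x_i=(k/i)\varphi^2(a_{i+1})$, with $\alpha=2\theta-1$ and
$f(x)=e^{x/p}\varphi^2(x)$, which is integrable because $p>1/2$. So the
conditional variances add up to
\[
\sum_{i=1}^kW_i^2\pi_i=\sum_{i=1}^k\frac{\pi_i}{i}x_i
\toP\int_0^\infty e^{x/p}\varphi^2(x)\,dx
=\int_0^1s^{1-1/p}K^2(s)\,ds=\frac{\sigma_K^2}{\gamma_1^2}.
\]
Since $1/2<\theta<3/4$, the conditional fourth moments add up to at most
\[
25\sum_{i=1}^kW_i^4=\OP(1)\,k^{2-4\theta}\sum_{i\ge1}i^{4\theta-4}=\oP(1).
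\]
The martingale central limit theorem and \eqref{mart} now give
$N_n\toD\mathcal N(0,\sigma_K^2)$, which proves \eqref{main}.

If $\sqrt kA_1(h)=O(1)$, then \eqref{main} shows that
$\sqrt k(\est-\gamma_1)-\sqrt kA_1(h)\mu_K\toD\mathcal N(0,\sigma_K^2)$. By the
quantile transformation, these variables have copies that converge almost surely
to a $\mathcal N(0,\sigma_K^2)$ variable. This is \eqref{approx}, and the last
assertion of the theorem follows.

Finally, $0\le e^{d_i/i}-1-d_i/i\le i^{-2}$, so the estimator of Remark
\ref{stieltjes} differs from $\est$ by at most $\gamma_1\kappa R_n$. The bound
\eqref{R} holds for every $\theta\in(0,p)$ under \eqref{RV} alone. The difference
is therefore always $\oP(1)$, and it is $\oP(k^{-1/2})$ when $p>1/2$, so all the
conclusions carry over. \qed

\end{document}
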